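# The Refitting Cost of Certifying Conformalized Multiple Testing: Lossless Monte Carlo Audits and a Superpolynomial Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Full permutation lets a conformal testing method reuse its data freely, at the price of a factorial number of model fits. We study how many reruns are needed to certify the discoveries proposed by an arbitrary black-box procedure. Assuming only that the null observations are exchangeable, we give a sequential Monte Carlo audit whose output has false discovery rate (FDR) at most $\alpha m_0/m$, where $m_0$ of the $m$ test points are null. If the black box already has this guarantee, its list is returned unchanged with probability one. If it has the guarantee at a fixed level $\beta<\alpha$, the expected number of reruns is $O(m)$ for any null sample size. For lists of size $o(m)$ and sufficiently large null samples, we find the minimax cost of such lossless certification, including its constant.

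The factor $m_0/m$ is essential. Fix $\beta,\delta>0$ and let the null and test samples be large and of comparable size. For every scheme that controls the FDR at level $\alpha$ for all black boxes, some black box with FDR at most $\beta$ rejects all $m$ hypotheses on some data set, yet the scheme reports even $\sqrt m$ of them within $m^{c\log m}$ runs with probability at most $\alpha+\delta$.

## 1 Introduction

Conformalized multiple testing selects unusual test points with a finite-sample error guarantee and no model for the data (Bates et al., 2023). Much of its progress has come from using the data more than once: test points help to train the score, null points serve for both training and calibration, and the method is chosen after several have been tried. Each kind of reuse has needed its own validity argument.

We observe $n$ labelled null points indexed by $\mathcal C$, $m$ test points indexed by $\mathcal U$, and possibly some labelled non-null points. The points lie in an infinite space, and $X$ denotes the whole data set. Let $\mathcal H_0\subseteq\mathcal U$ index the null test points and put $m_0=|\mathcal H_0|$. We treat $\mathcal H_0$ as fixed, conditioning on the labels if they are random. A rejection set $\mathcal R$ has

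$$\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|}\right].$$

Huo et al. (2025) brought many earlier methods into one framework, ECOT. For each test point it refits the score under all permutations of that point and the calibration points, and then applies conditional calibration. The result has FDR at most $\alpha m_0/m$ for any score, but takes about $m(n+1)!$ fits in general. They note that ordinary Monte Carlo sampling does not fit their argument, and they leave acceleration open.

Their work suggests a broader question. Can one resampling scheme make every procedure valid while leaving every valid procedure untouched, and how many refits must it use? We show that the answer depends sharply on whether "valid" means FDR at most $\alpha m_0/m$ or FDR at most $\alpha$.

### 1.1 Preview of contributions

Let a procedure $A$ propose $r$ discoveries. For each discovery $j$, repeatedly permute the points in $\mathcal C\cup\{j\}$ at random and rerun $A$. On the $t$-th rerun let $V_t$ be the reciprocal of the list size if position $j$ is rejected, and zero otherwise. The discovery passes as soon as

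$$\frac1{2r}+V_1+\dots+V_t\le\frac{\alpha t}{m}.\tag{1}$$

Our results concern this rule and the limits of all its competitors.

**(i) Exact FDR control without Monte Carlo loss.** Under exchangeability of the nulls, rule (1) followed by a pruning step gives FDR at most $\alpha m_0/m$ for every $A$. If $A$ already has that guarantee, its list is returned with probability one. No part of the level is spent on Monte Carlo error.

**(ii) The optimal number of refits.** Suppose the scheme must give FDR at most $\alpha m_0/m$ and must preserve every procedure with FDR at most $\beta m_0/m$, where $\beta<\alpha$. For $r=o(m)$ and sufficiently large $n$, the minimax expected number of refits is

$$(1+o(1))\,\frac{m}{\beta^*-\beta},$$

where $\beta^*>\alpha$ solves $\beta^*\log(\beta^*/\alpha)-\beta^*=\beta\log(\beta/\alpha)-\beta$. A tuned version of (1) attains it.

**(iii) A superpolynomial barrier.** When $n\asymp m$, no scheme with polynomially many refits can control the FDR at level $\alpha$ and preserve every procedure with FDR at most $\beta$, however small the constant $\beta$. In the worst case, $m^{c\log m}$ runs do essentially no better than keeping the list with probability $\alpha$.

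A refit here means one run of the whole procedure $A$. The audit certifies a proposed list. It does not compute the full-permutation p-values or search for a rejection threshold.

### 1.2 Related work

The guarantee $\alpha m_0/m$ is shared by split conformal testing (Bates et al., 2023), AdaDetect (Marandon et al., 2024), integrative conformal testing (Liang et al., 2024), full conformal e-values (Lee et al., 2025) and ECOT. The quantity that we audit is the conditional FDR contribution of Fithian and Lei (2022). Our last step is a form of the homogeneous pruning of Jin and Candès (2023).

The closest algorithms are the Monte Carlo versions of conditional calibration in Luo et al. (2022) and Lee and Ren (2024). They calibrate thresholds, which we do not, and they decide the sign of a conditional mean by confidence bounds. Lee and Ren obtain FDR at most $\alpha+\alpha_0$, where $\alpha_0$ is an allowance for Monte Carlo error.

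Sequential Monte Carlo p-values are studied by Besag and Clifford (1991), Gandy (2009), Zhang et al. (2019), Fischer et al. (2024) and Fischer and Ramdas (2025). The last paper gives a test that rejects almost surely when the exact p-value is below a chosen constant smaller than the level. Auditing a fixed rule lets us remove that gap, and it handles arbitrary dependence between the list and its size. Our boundary is a one-sided sequential test in the tradition of Wald (1945) and Robbins (1970).

Universality results, such as those in Xu et al. (2025) and Tibshirani et al. (2026), represent all valid methods in a common form. We ask what it costs to use such a representation. The requirement to repair bad inputs and preserve good ones comes from local filters in computer science (Jha and Raskhodnikova, 2013).

The first lower bound uses the sequential change of measure found in Kaufmann et al. (2016). The second combines a hidden-partition argument (Feige et al., 2011) with a second-moment calculation for spiked tensors (Montanari et al., 2015).

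### 1.3 Organisation of the paper

Section 2 presents the audit and its guarantees. Section 3 determines the optimal cost, and Section 4 states the barrier. Section 5 discusses what remains open. All longer proofs are in Appendix A.

## 2 A lossless audit for conformalized multiple testing

We use the exchangeability condition of Huo et al. (2025).

**Assumption 1.** The points $(X_i:i\in\mathcal C\cup\mathcal H_0)$ are exchangeable given all other data.

A *procedure* is a measurable map $A$ from data sets to subsets of $\mathcal U$. It is *symmetric* if reordering the calibration points, or the test points, does not change which points it rejects. We distinguish two guarantees, each required for every $\mathcal H_0$ and every law satisfying Assumption 1:

- $A$ is *valid at level $\beta$* if its FDR is at most $\beta$.
- $A$ is *proportionally valid at level $\beta$* if its FDR is at most $\beta m_0/m$.

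A *wrapper* $W$ is a randomised algorithm that receives data $x$, runs $A$ finitely many times on data sets of its choice, and returns a set $W^A(x)\subseteq\mathcal U$. Its choices may be adaptive. A *refit* is any run other than the first run on $x$. We count only runs of $A$.

Let $\Omega_j$ be the group of permutations of $\mathcal C\cup\{j\}$, and let $x^\sigma$ be the permuted data. Define

$$u_j(x)=\frac{\mathbb I\{j\in A(x)\}}{1\vee|A(x)|},\qquad \ell_j(x)=\frac1{|\Omega_j|}\sum_{\sigma\in\Omega_j}u_j(x^\sigma).$$

We call $\ell_j(x)$ the *load* of $j$.

**Proposition 2.1.** A procedure is proportionally valid at level $\beta$ if and only if $\ell_j(x)\le\beta/m$ for all $j$ and $x$.

*Proof.* Under Assumption 1, $\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E\,u_j(X)=\sum_{j\in\mathcal H_0}\mathbb E\,\ell_j(X)$. Conversely, take $\mathcal H_0=\{j\}$ and $X=x^\sigma$ with $\sigma$ uniform on $\Omega_j$. Then $\mathrm{FDR}=\ell_j(x)$. ∎

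The task is therefore to check loads without computing them. Call a pair $h,s>0$ *feasible* if

$$s\,z\,e^{-hz}\le1-e^{-z}\qquad\text{for all }z\ge0.\tag{2}$$

The *default pair* $(h,s)=(1/2,1)$ is feasible by Lemma A.1. For a feasible pair and $\alpha\in(0,1)$, the audit wrapper has three steps.

- **Proposal.** Compute $A(X)$ and $r=|A(X)|$. If $r=0$, return the empty set.
- **Sequential audit.** For each $j\in A(X)$, draw independent uniform $\sigma_1,\sigma_2,\ldots\in\Omega_j$ and put $V_t=u_j(X^{\sigma_t})$. Pass $j$ at the time
$$T_j=\inf\Big\{t\ge1:\ \frac hr+\sum_{i=1}^tV_i\le\frac{s\alpha t}m\Big\}.$$
If $T_j=\infty$, then $j$ fails.
- **Pruning.** Let $\mathcal P$ be the set that passed. Return $\mathcal P$ with probability $|\mathcal P|/r$, and the empty set otherwise.

Evaluations of $A$ are stored. Once all of $\Omega_j$ has been evaluated, the law of $V_t$ is known, and a coin with the appropriate probability settles the audit. The wrapper thus makes finitely many runs. For a symmetric procedure at most $rn$ distinct refits are needed.

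**Theorem 1.** Let $(h,s)$ be feasible and let $A$ be any procedure.

(i) Under Assumption 1, the output has $\mathrm{FDR}\le\alpha m_0/m$. This remains true if audits are abandoned, and counted as failures, at arbitrary times.

(ii) If $\ell_j(x)\le s\alpha/m$ for all $j\in A(x)$, then on data $x$ every $T_j$ is finite and the output equals $A(x)$, with probability one.

(iii) If $\ell_j(x)\le\beta/m$ for all $j\in A(x)$, where $\beta<s\alpha$, then the expected number of refits on data $x$ is at most

$$\frac{hm+s\alpha r}{s\alpha-\beta}.$$

With the default pair, Proposition 2.1 and Theorem 1 show that one wrapper makes every procedure proportionally valid at level $\alpha$ and fixes every procedure that already is. Parts (ii) and (iii) involve only the observed discoveries. A procedure that is invalid on other data is still preserved wherever its loads are small.

Optional stopping is what removes the loss. One could instead fix $B$ and pass $j$ when the average of $u_j(X),V_1,\dots,V_B$ is at most $\alpha/m$. That rule is valid by exchangeability, but at load $\alpha/m$ it fails with probability tending to $1/2$. The sequential rule passes such a discovery surely. It sometimes passes an overloaded one too, but rarely enough to keep its FDR contribution below $\alpha/m$.

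**Remark 1 (A hard budget).** An overloaded discovery can take very long to audit. Suppose each audit is abandoned after $L(h/r+s\alpha/m)/(s\alpha/m-\beta/m)$ draws, with $L>1$. The cost is then at most $L$ times the bound in (iii) on every input. Under the condition of (iii), each audit fails with probability at most $1/L$, by Markov's inequality. The expected output size is $\mathbb E|\mathcal P|^2/r\ge(1-1/L)^2r$.

**Remark 2 (Other models).** The proof of (i) uses only that $u_j(X),V_1,V_2,\dots$ are conditionally i.i.d. when $j$ is null. Theorem 1 therefore covers randomised procedures, with a fresh seed for each run. It also covers any model in which one can sample from the null law given a sufficient statistic, such as conditional randomisation testing (Candès et al., 2018). In these cases the load is the mean of $V_1$, and a budget is needed to end failing audits.

### 2.1 Special case: BH on permutation p-values

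Huo et al. (2025) report their experiments with the procedure of Benjamini and Hochberg (1995), abbreviated BH, because it behaved almost like conditional calibration. The audit can certify that choice on the data at hand.

**Example 1.** Let $A$ be BH at level $\beta$, applied to p-values such that $p_j(x^\sigma)$ is super-uniform for uniform $\sigma\in\Omega_j$. All ECOT p-values have this property. Suppose every list $A(x^\sigma)$ containing $j$ has size in $[r_-,r_+]$. Then

$$u_j\le\min\Big\{\frac1{r_-},\frac{\beta}{mp_j}\Big\}\,\mathbb I\Big\{p_j\le\frac{\beta r_+}m\Big\}.$$

The right side is nonincreasing in $p_j$. Integration gives $\ell_j(x)\le(\beta/m)\{1+\log(r_+/r_-)\}$. The default audit thus returns the BH list surely if $r_+/r_-\le e^{\alpha/\beta-1}$ for each discovery.

### 2.2 Procedures that exceed their budget

A small excess load causes only a small loss, provided that resampling does not greatly lengthen the list.

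**Proposition 2.2.** Use the default pair and let $\alpha\le1/2$. Let $j\in A(x)$ have $\ell_j(x)\le\lambda\alpha/m$ with $1\le\lambda<2$. Suppose every list $A(x^\sigma)$, $\sigma\in\Omega_j$, containing $j$ has at most $K|A(x)|$ elements. Then $j$ passes with probability at least $(2/\lambda-1)^{K+1}$.

### 2.3 General budgets and dependent resamples

Adaptive and weighted methods divide the level unequally among hypotheses. In some models, resampling is possible only through a Markov chain. A variant of the audit handles both.

**Proposition 2.3.** In any multiple testing problem, suppose that for each $j$ we can generate a sequence $X^{(0)}=X,X^{(1)},\dots$ that is stationary when $j$ is null. Let $e_j\ge0$ be statistics with $\sum_{j\in\mathcal H_0}\mathbb E\,e_j(X)\le m$. Pass $j\in A(X)$ if

$$\sum_{i=0}^t\Big\{\frac\alpha m\,e_j(X^{(i)})-u_j(X^{(i)})\Big\}>0\quad\text{for some }t\ge0,$$

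and prune as before. Then $\mathrm{FDR}\le\alpha$, even if audits are abandoned. If, given $X$, the summands with $i\ge1$ are i.i.d. with positive mean, then $j$ passes almost surely.

The FDR bound requires no mixing assumption.

## 3 The optimal number of refits

Fix $0<\beta<\alpha<1$. Call a wrapper *$(\alpha,\beta)$-lossless* if both of the following hold.

(a) $W^A$ is proportionally valid at level $\alpha$ for every $A$.

(b) $W^A(x)=A(x)$ almost surely for every $x$, whenever $A$ is proportionally valid at level $\beta$.

The cost of a wrapper at list size $r$ is its largest expected number of refits, over the procedures in (b) and data with $|A(x)|=r$. Let $Q_n(m,r)$ be the infimum of this cost over all $(\alpha,\beta)$-lossless wrappers. Competitors may exchange many points at once, share runs between hypotheses, and run $A$ on invented data.

The function $\varphi(t)=t\log(t/\alpha)-t$ decreases on $(0,\alpha)$, increases afterwards, and has $\varphi(0+)=\varphi(e\alpha)=0$. Hence there is a unique $\beta^*\in(\alpha,e\alpha)$ with $\varphi(\beta^*)=\varphi(\beta)$.

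**Theorem 2.** Let $1\le r\le m$.

(i) The audit with

$$h=\frac{\log(\beta^*/\alpha)}{\log(\beta^*/\beta)},\qquad s=\frac{\beta^*-\beta}{\alpha\log(\beta^*/\beta)}\tag{3}$$

is $(\alpha,\beta)$-lossless. For every $n$ it gives

$$Q_n(m,r)\le\Big(1+\frac{e\alpha r}m\Big)\frac m{\beta^*-\beta}.$$

(ii) Conversely,

$$\liminf_{n\to\infty}Q_n(m,r)\ge\Big(1-\frac{e\alpha r}m\Big)\frac m{\beta^*-\beta}.$$

This holds even if (a), (b) and the cost are restricted to symmetric procedures.

(iii) The default audit has cost at most $(m/2+\alpha r)/(\alpha-\beta)$. The ratio of its leading term $m/\{2(\alpha-\beta)\}$ to $m/(\beta^*-\beta)$ is at most $e/2$, and tends to one as $\beta\uparrow\alpha$.

The bounds match when $r=o(m)$. The leading cost does not depend on $r$, because a longer list has more discoveries to audit and each audit is proportionally shorter. For $\alpha=0.1$ and $\beta=0.05$, the optimum is about $9.1m$ refits. The default rule, which does not need to know $\beta$, has leading cost $10m$.

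## 4 A barrier to unifying all valid procedures

The factor $m_0/m$ is often seen as slack to be removed. We now ask a wrapper to preserve procedures that are merely valid.

With unlimited refits this is possible, by the closure idea (cf. Xu et al., 2025). For $H\subseteq\mathcal U$, let $\phi_H(x)$ be the average of $|A\cap H|/(1\vee|A|)$ over all permutations of $\mathcal C\cup H$. Return $A(x)$ if $\max_H\phi_H(x)\le\alpha$, and the empty set otherwise. The FDR is at most $\mathbb E[\phi_{\mathcal H_0}\mathbb I\{\phi_{\mathcal H_0}\le\alpha\}]\le\alpha$. Each $\phi_H(x)$ is the FDR of $A$ under some law satisfying Assumption 1, so every procedure valid at level $\alpha$ is preserved.

The next theorem shows that no polynomial substitute exists, even with a large gap between the levels and a large probability of failure.

**Theorem 3.** Fix $\alpha,\beta,\delta,\kappa\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently large $m$ and all $n\in[\kappa m,m/\kappa]$.

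Let $W$ be a wrapper whose output has FDR at most $\alpha$ for every procedure and every law satisfying Assumption 1 with $m_0\ge(1-\delta)m$. Then there are a symmetric procedure $A$ and data $x$ such that:

(i) $A$ is valid at level $\beta$, and has FDR at most $\beta m_0/m$ whenever $m_0\ge\beta m$;

(ii) $A(x)=\mathcal U$;

(iii) $\Pr\big(|W^A(x)|\ge\sqrt m\text{ and }W\text{ makes at most }m^{c\log m}\text{ runs}\big)\le\alpha+\delta$.

The constant $\alpha$ in (iii) cannot be lowered, since keeping the list with probability $\alpha$ is valid and needs no refit.

The procedure in (i) violates proportional validity only when very few test points are null. Those configurations may seem irrelevant in outlier detection, but they are what makes the guarantee checkable one hypothesis at a time.

The theorem also limits iterated calibration. For a symmetric procedure there are at most $(nm+1)^k$ distinct inputs within $k$ swaps of the data. A wrapper that explores only this neighbourhood needs $k$ of order at least $\log m$ to preserve all valid procedures.

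The proof compares two black boxes that reject everything when a Gaussian random field, indexed by the calibration set, is large.

- The valid one has a bump around the observed calibration set.
- The invalid one has a ridge covering every calibration set made of null points.

A wrapper that does not know the nulls exchanges null and non-null points in nearly fixed proportions, and in those directions the ridge looks like the bump. Expanding the difference between them, we show that the random field hides the first $\Theta(\log m)$ terms and that the remainder is too small to observe.

## 5 Concluding remarks

Under exchangeability of the nulls, one sequential rule repairs every procedure and preserves all those with the guarantee $\alpha m_0/m$. Given a margin in the level, its expected cost is linear in $m$. For the guarantee $\alpha$, the corresponding task needs superpolynomially many refits.

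Three questions remain open. First, we have no upper bound matching Theorem 3, and the true cost may be quasi-polynomial or much larger. Second, the lower bound in Theorem 2 takes $n\to\infty$. When $rn$ is of order $m/(\alpha-\beta)$, complete enumeration is competitive for symmetric procedures, and we do not know the optimal constant. Third, both lower bounds use artificial black boxes. A learner whose internal structure is known may be much cheaper to certify.

## References

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* 51.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Besag, J. and Clifford, P. (1991). Sequential Monte Carlo p-values. *Biometrika* 78.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

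Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge University Press.

Feige, U., Mirrokni, V. and Vondrák, J. (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.

Fischer, L., Barry, T. and Ramdas, A. (2024). Multiple testing with anytime-valid Monte-Carlo p-values. arXiv:2404.15586.

Fischer, L. and Ramdas, A. (2025). Sequential Monte Carlo testing by betting. *J. R. Stat. Soc. B* 87.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50.

Gandy, A. (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *J. Amer. Statist. Assoc.* 104.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

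Huo, Y., Wu, X., Zou, C. and Ren, H. (2025). Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.

Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.* 42.

Jin, Y. and Candès, E. (2023). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* 17.

Lee, J., Popov, I. and Ren, Z. (2025). Full conformal novelty detection. arXiv:2501.02703.

Lee, J. and Ren, Z. (2024). Boosting e-BH via conditional calibration. arXiv:2404.17562.

Liang, Z., Sesia, M. and Sun, W. (2024). Integrative conformal p-values for out-of-distribution testing with labelled outliers. *J. R. Stat. Soc. B* 86.

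Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.* 52.

Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank-one perturbations of Gaussian tensors. *NeurIPS*.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.

Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann. Math. Statist.* 16.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

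Zhang, M., Zou, J. and Tse, D. (2019). Adaptive Monte Carlo multiple testing via multi-armed bandits. *ICML*.

## A Technical details

Throughout, $\theta=\alpha/m$. The equation $\varphi(\beta^*)=\varphi(\beta)$ is equivalent to

$$\beta^*-\beta-\beta\log(\beta^*/\beta)=(\beta^*-\beta)\log(\beta^*/\alpha).\tag{A.1}$$

### A.1 Auxiliary lemmas

**Lemma A.1.** The default pair and the pair (3) are feasible. Every feasible pair has $s\le1$ and $s\le eh$.

*Proof.* Put $\Lambda(z)=(1-e^{-z})/z=\int_0^1e^{-zv}\,dv$. Condition (2) says that the line $\log s-hz$ lies below $\log\Lambda(z)$. This function is convex, being the logarithm of a Laplace transform, so its tangent lines give feasible pairs. The tangent at zero is $-z/2$.

Now let $z=\log(\beta^*/\beta)$ and take $(h,s)$ from (3). Then

$$\Lambda(z)=\frac{\beta^*-\beta}{\beta^*z}=se^{-hz},\qquad(\log\Lambda)'(z)=\frac\beta{\beta^*-\beta}-\frac1z=-h,$$

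where the last equality is (A.1). Thus (3) also gives a tangent. The two bounds on $s$ follow from (2) by letting $z\downarrow0$ and by taking $z=1/h$. ∎

**Lemma A.2.** Let $(h,s)$ be feasible and let $V_0,V_1,\dots$ be i.i.d. in $[0,1]$. Put $S_t=\sum_{i=1}^t(s\theta-V_i)$. Then

$$\mathbb E\big[V_0\,\mathbb I\{S_t\ge hV_0\text{ for some }t\ge1\}\big]\le\theta.$$

*Proof.* The claim is immediate if $\mathbb EV_0\le\theta$. If $V_0\ge s\theta$ almost surely, the left side is zero.

In the remaining case, the convex function $\gamma\mapsto\mathbb Ee^{\gamma(s\theta-V_0)}$ equals one at zero, has negative derivative there, and tends to infinity. It therefore equals one at some $\gamma>0$, that is,

$$\mathbb E\big(1-e^{-\gamma V_0}\big)=1-e^{-\gamma s\theta}.\tag{A.2}$$

The process $e^{\gamma S_t}$ is a nonnegative martingale with mean one, independent of $V_0$. By Ville's maximal inequality, the conditional probability that $S_t$ ever reaches $hV_0$ is at most $e^{-\gamma hV_0}$. (This is Lundberg's ruin bound.) Applying (2) with $z=\gamma V_0$ and then (A.2) gives

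$$\mathbb E\big[V_0e^{-\gamma hV_0}\big]\le\frac{\mathbb E(1-e^{-\gamma V_0})}{s\gamma}=\frac{1-e^{-\gamma s\theta}}{s\gamma}\le\theta.\qquad∎$$

### A.2 Proof of Theorem 1

**(i) FDR control.** Averaging over the pruning coin gives

$$\mathrm{FDR}=\sum_{j\in\mathcal H_0}\mathbb E\big[u_j(X)\,\mathbb I\{j\in\mathcal P\}\big].\tag{A.3}$$

Fix $j\in\mathcal H_0$. By Assumption 1, the $j$-th term is unchanged if $X$ is replaced by $X^{\sigma_0}$, with $\sigma_0$ independent and uniform on $\Omega_j$. The permutation $\sigma_0$ and its compositions with $\sigma_1,\sigma_2,\dots$ are i.i.d. uniform.

Given $X$, the variables $V_0=u_j(X^{\sigma_0}),V_1,V_2,\dots$ are therefore i.i.d. When $V_0>0$ we have $h/r=hV_0$, so Lemma A.2 bounds the term by $\theta$. Abandoning audits can only decrease (A.3).

**(ii) No loss.** Given the data $x$, the increments $s\theta-V_i$ are bounded and i.i.d. with nonnegative mean. They are never zero, because $V_i\in\{0\}\cup[1/m,1]$ and $0<s\theta<1/m$. Such a random walk is almost surely unbounded above. Hence every $T_j$ is finite, $\mathcal P=A(x)$, and pruning returns $\mathcal P$ surely.

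**(iii) Cost.** The increments are at most $s\theta$, so $S_{T_j\wedge t}\le h/r+s\theta$. Wald's identity gives

$$(s\theta-\beta/m)\,\mathbb E(T_j\wedge t)\le h/r+s\theta.$$

Let $t\to\infty$ and sum over the $r$ discoveries. ∎

### A.3 Proofs of Propositions 2.2 and 2.3

**Proposition 2.2.** Write $\ell=\ell_j(x)$ and $r=|A(x)|$. If $\ell\le\theta$, then $j$ passes surely by the argument for Theorem 1(ii). Otherwise $\theta<\ell<1/m$, so $V_1=0$ with positive probability and (A.2) has a root $\gamma>0$, with $s=1$.

The martingale $e^{\gamma S_{T_j\wedge t}}$ is bounded by $e^{\gamma(1/(2r)+\theta)}$ and tends to zero on $\{T_j=\infty\}$. Therefore

$$\Pr(T_j<\infty)\ge e^{-\gamma(1/(2r)+\theta)}.$$

Put $r_+=\min(Kr,m)$ and $z=\gamma/r_+$. Then $\gamma\theta\le z/2$ and $\gamma/(2r)\le Kz/2$. Positive values of $V_1$ are at least $1/r_+$, and $\Lambda$ is decreasing. So (A.2) gives

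$$\theta\Lambda(z/2)\le\theta\Lambda(\gamma\theta)=\mathbb E\big[V_1\Lambda(\gamma V_1)\big]\le\lambda\theta\Lambda(z).$$

Since $\Lambda(z/2)/\Lambda(z)=2/(1+e^{-z/2})$, we obtain $e^{-z/2}\ge2/\lambda-1$. The pass probability is at least $e^{-(K+1)z/2}$, which proves the claim. ∎

**Proposition 2.3.** The maximal ergodic lemma (Durrett, 2019, Section 6.2) states that a stationary integrable sequence $D_0,D_1,\dots$ satisfies

$$\mathbb E\Big[D_0\,\mathbb I\Big\{\sup_{t\ge0}\sum_{i=0}^tD_i>0\Big\}\Big]\ge0.$$

Apply it to $D_i=\theta e_j(X^{(i)})-u_j(X^{(i)})$ for null $j$. The $j$-th term of (A.3) is then at most $\theta\,\mathbb Ee_j(X)$, and these bounds sum to at most $\alpha$. The last assertion is the strong law of large numbers. ∎

### A.4 Proof of Theorem 2

**(i) Upper bound.** For the pair (3), identity (A.1) gives $s\alpha-\beta=h(\beta^*-\beta)>0$. Proposition 2.1, Lemma A.1 and Theorem 1 show that the audit is $(\alpha,\beta)$-lossless, with cost at most

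$$\frac{hm+s\alpha r}{h(\beta^*-\beta)}\le\frac{m+e\alpha r}{\beta^*-\beta}.$$

**(ii) Lower bound.** We may assume $e\alpha r<m$. Identify $N=n+m$ distinct points with $[N]$, and hold any labelled non-null data fixed. An *arrangement* is a data set that places each element of $[N]$ in exactly one position of $\mathcal C\cup\mathcal U$. Its *calibration set* is the set of points in positions $\mathcal C$. Here and in Section A.5, all procedures return the empty set on data that are not arrangements.

*A random valid procedure.* Fix $b\in(0,\beta)$, and put $p_0=br/m$ and $p_1=\beta^*r/m<1$. Independently for each $n$-subset $S$ of $[N]$, let $L(S)$ be a uniform $r$-subset of $[N]\setminus S$ with probability $b$, and empty otherwise. Let $A$ reject the points in $L(S)$ when the calibration set is $S$. This procedure is symmetric.

If positions $\mathcal C\cup\{j\}$ hold the set $\mathcal B$, the load of $j$ is

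$$\frac1{r(n+1)}\sum_{z\in\mathcal B}\mathbb I\{z\in L(\mathcal B\setminus\{z\})\}.$$

The indicators are independent Bernoulli$(p_0)$ variables, and there are at most $N^m$ sets $\mathcal B$. By Hoeffding's inequality and Proposition 2.1, $A$ fails to be proportionally valid at level $\beta$ with probability at most

$$\varepsilon_n=N^m\exp\{-2n(\beta-b)^2r^2/m^2\}.$$

Note that $n\varepsilon_n\to0$. Let $X$ be an independent uniform arrangement, let $W$ be a lossless wrapper, and let $P$ be the joint law of $X$, $A$ and the wrapper's seed.

*One overloaded hypothesis.* Fix $j\in\mathcal U$ and let $\mathcal B_j$ be the set that $X$ places in $\mathcal C\cup\{j\}$. Define $P_j$ like $P$, with one change. For each $z\in\mathcal B_j$, the event $\{z\in L(\mathcal B_j\setminus\{z\})\}$ now has probability $p_1$. The conditional laws of $L(\mathcal B_j\setminus\{z\})$ given this event and given its complement are unchanged.

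Under $P_j$, the law of $A$ depends on $X$ only through $\mathcal B_j$. Given $A$ and the points outside $\mathcal C\cup\{j\}$, the data therefore satisfy Assumption 1 with $\mathcal H_0=\{j\}$.

Let $F_j=\{j\in A(X)\}$ and $E=\{W^A(X)=A(X)\}$. On $E\cap F_j$ the false discovery proportion is $1/r$, so property (a) gives $P_j(E\cap F_j)\le\alpha r/m$. Since $P_j(F_j)=p_1$, this and property (b) give

$$P_j(E\mid F_j)\le\alpha/\beta^*,\qquad P(E\mid F_j)\ge1-\varepsilon_n/p_0.\tag{A.4}$$

*Change of measure.* Given $F_j$, the pair $(X,A(X))$ has the same law under $P$ and $P_j$. The other values of $L$ remain independent. Their laws differ only at the $n$ calibration sets obtained by swapping $X_j$ with a calibration point. At each of these the Kullback–Leibler divergence is the Bernoulli divergence $\mathrm{kl}(p_0,p_1)$.

Let $N_j\le n$ count how many of these sets the wrapper queries. The chain rule for divergence, data processing and (A.4) give

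$$\mathbb E_P[N_j\mid F_j]\,\mathrm{kl}(p_0,p_1)\ge\mathrm{kl}\big(P(E\mid F_j),P_j(E\mid F_j)\big)\ge\log(\beta^*/\alpha)-o(1),$$

uniformly in $W$ as $n\to\infty$.

The sets counted by different $N_j$ are distinct, and $P(A(X)\ne\emptyset)=b$. If $Q$ is the cost of $W$, then

$$bQ+mn\varepsilon_n\ge\sum_j\mathbb E_P[N_j\mathbb I_{F_j}]\ge mp_0\,\frac{\log(\beta^*/\alpha)-o(1)}{\mathrm{kl}(p_0,p_1)}.$$

Use $mp_0=br$, let $n\to\infty$, and then let $b\uparrow\beta$. With $p=\beta r/m$ we get

$$\liminf_nQ_n(m,r)\ge\frac{r\log(\beta^*/\alpha)}{\mathrm{kl}(p,p_1)}.$$

Finally, by (A.1),

$$\mathrm{kl}(p,p_1)=\int_p^{p_1}\frac{t-p}{t(1-t)}\,dt\le\frac{p_1-p-p\log(p_1/p)}{1-p_1}=\frac{r(\beta^*-\beta)\log(\beta^*/\alpha)}{m(1-p_1)}.$$

Since $p_1\le e\alpha r/m$, part (ii) follows.

**(iii) The default rule.** The cost bound is Theorem 1(iii). The ratio in question is $(\beta^*-\beta)/\{2(\alpha-\beta)\}$. It tends to one because $\varphi$ has a nondegenerate minimum at $\alpha$.

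For $\epsilon\in[0,1]$ put

$$D(\epsilon)=\varphi\big(\alpha+(e-1)\alpha\epsilon\big)-\varphi(\alpha-\alpha\epsilon).$$

Then $D(0)=D'(0)=D(1)=0$, and

$$\frac{D''(\epsilon)}\alpha=\frac{(e-1)^2}{1+(e-1)\epsilon}-\frac1{1-\epsilon}$$

is decreasing and initially positive. So $D$ is first convex and then concave, and hence nonnegative. Taking $\epsilon=1-\beta/\alpha$ gives $\beta^*\le\alpha+(e-1)(\alpha-\beta)$, that is, $\beta^*-\beta\le e(\alpha-\beta)$. ∎

### A.5 Proof of Theorem 3

We use two standard facts.

- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6).
- The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4).

All $o(1)$ terms refer to $m\to\infty$ and are uniform in $n$, $W$ and the arrangement.

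**Step 1: construction.** Choose $0<\eta<\min(\delta,1/2)$ with

$$\frac\alpha{(1-2\eta)(1-\eta)}<\alpha+\delta.\tag{A.5}$$

Let $\zeta$ be standard normal and let $\psi(t)=\min\{1,(t-\tau)_+\}$, which is 1-Lipschitz. Choose constants $\tau,b>0$ with $\mathbb E\psi(\zeta)\le\beta/2$ and $\mathbb E\psi(\zeta+b)\ge1-\eta$. Put

$$a=\tfrac12\min(\kappa,\beta),\qquad\gamma=\frac{4\log m}{am}.$$

For $n$-subsets of $[N]$ let $d(S,S')=|S\setminus S'|$. Let $G$ be a centred Gaussian field on these subsets with covariance $e^{-\gamma d(S,S')}$. Formula (A.8) below shows that it exists. Let the $\xi_S$ be independent uniform variables on $[0,1]$.

For a function $\mu$, define the symmetric procedure $A_\mu$ as follows. On an arrangement with calibration set $S$, it rejects all test points if

$$\xi_S<\psi\big(G(S)+\mu(S)\big),$$

and rejects nothing otherwise.

Independently of $(G,\xi)$, let $X$ be a uniform arrangement, with calibration set $S_0$. Declare each test position non-null independently with probability $\eta$, and let $O$ be the set of points in the non-null positions. Define

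$$\mu_{\rm good}(S)=b\,e^{-\gamma d(S,S_0)},\qquad\mu_{\rm bad}(S)=b\,e^{-\gamma|S\cap O|/\eta}.$$

Write $A_{\rm good}$ and $A_{\rm bad}$ for the corresponding procedures.

**Step 2: $A_{\rm good}$ satisfies (i) with probability $1-o(1)$.** Condition on $X$. Fix $Z\subseteq[N]$ with $|Z|=n+m_0$ and $m_0\ge\beta m$, and let $S$ be a uniform $n$-subset of $Z$.

For any fixed $n$-set $S'$, at least $m_0$ points of $Z$ lie outside $S'$. Also $nm_0/(n+m_0)\ge am$. Comparison with sampling with replacement gives, for large $m$,

$$\mathbb E_S\,e^{-\gamma d(S,S')}\le\exp\Big\{-\frac{nm_0}{n+m_0}(1-e^{-\gamma})\Big\}\le e^{-am\gamma/2}=m^{-2}.\tag{A.6}$$

Let $M=\binom{n+m_0}n$, which is at least $2^{2am}$ and hence at least $m^2$ for large $m$. Put

$$F_Z=\frac1M\sum_{S\subseteq Z,\,|S|=n}\psi\big(G(S)+\mu_{\rm good}(S)\big).$$

By (A.6), $\mathbb EF_Z\le\beta/2+bm^{-2}$. Again by (A.6), the covariance matrix $\Sigma$ of these $M$ values of $G$ has row sums at most $Mm^{-2}$, so $\|\Sigma\|\le Mm^{-2}$. Write the values as $\Sigma^{1/2}g$ with $g$ standard Gaussian. Then $F_Z$ is Lipschitz in $g$ with constant $(\|\Sigma\|/M)^{1/2}\le1/m$, and

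$$\Pr(F_Z>\mathbb EF_Z+\beta/5)\le e^{-\beta^2m^2/50}.$$

Let $f_Z$ be the fraction of $n$-subsets of $Z$ on which $A_{\rm good}$ rejects. Given $G$, Hoeffding's inequality bounds $\Pr(f_Z>F_Z+\beta/5)$ by $e^{-2\beta^2m^2/25}$. There are at most $2^{2m/\kappa}$ sets $Z$. So with probability $1-o(1)$, $f_Z\le\beta$ for all of them.

Fix such a realisation and any law satisfying Assumption 1. Averaging over permutations of $\mathcal C\cup\mathcal H_0$ turns the false discovery proportion into $(m_0/m)f_Z$, where $Z$ is the set of null points, or into zero if the data are not an arrangement. This is at most $\beta m_0/m$ when $m_0\ge\beta m$, and less than $\beta$ otherwise. Thus (i) holds.

Moreover $\Pr(A_{\rm good}(X)=\mathcal U)=\mathbb E\psi(\zeta+b)\ge1-\eta$.

**Step 3: the constraint from $A_{\rm bad}$.** Let $q=\lfloor m^{c\log m}\rfloor$, with $c$ chosen in Step 4. Let $W_q$ follow $W$, but return the empty set if $W$ attempts more than $q$ runs. This cannot increase the false discovery proportion (FDP).

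Condition on $G$, $\xi$, the non-null positions and the points in them. Then $A_{\rm bad}$ is a fixed procedure and $X$ satisfies Assumption 1. Since $\eta<\delta$, we have $m_0\ge(1-\delta)m$ with probability $1-o(1)$. Therefore

$$\mathbb E\,\mathrm{FDP}\big(W_q^{A_{\rm bad}}(X)\big)\le\alpha+o(1).\tag{A.7}$$

**Step 4: the field hides the low-order terms.** Condition on $X$. Put $v=v(S)=\mathbf 1_S-\mathbf 1_{S_0}\in\mathbb R^N$, so that $\|v\|^2/2=d(S,S_0)$. We may represent

$$G(S)=e^{-\gamma\|v\|^2/2}\sum_{l\ge0}\Big(\frac{\gamma^l}{l!}\Big)^{1/2}\langle\Gamma_l,v^{\otimes l}\rangle,\tag{A.8}$$

where the tensors $\Gamma_l$ have independent standard normal entries. Indeed, the covariance of the right side is $e^{-\gamma\|v-v'\|^2/2}=e^{-\gamma d(S,S')}$.

Define $w_i=0$ for $i\in S_0$ and $w_i=1-\mathbb I\{i\in O\}/\eta$ otherwise. The latter $m$ coordinates are independent and centred. Each is bounded by $1/\eta$ in absolute value and lies in an interval of length $1/\eta$. Since $\langle v,w\rangle=d(S,S_0)-|S\cap O|/\eta$,

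$$\mu_{\rm bad}(S)=\mu_{\rm good}(S)\,e^{\gamma\langle v,w\rangle}.$$

For an integer $k$, let $A_{\rm mid}$ be the procedure with

$$\mu_{\rm mid}(S)=\mu_{\rm good}(S)\sum_{l=0}^k\frac{(\gamma\langle v,w\rangle)^l}{l!}.$$

By (A.8), replacing $\mu_{\rm good}$ by $\mu_{\rm mid}$ is the same as shifting $(\Gamma_1,\dots,\Gamma_k)$ by

$$\Delta_w=\big(b(\gamma^l/l!)^{1/2}w^{\otimes l}\big)_{l=1}^k.$$

Let $P$ be the law of $(w,\Gamma,\xi,\text{seed})$, and let $P'$ be its law after this shift. A run with $A_{\rm mid}$ under $P$ has the same joint law with $w$ as a run with $A_{\rm good}$ under $P'$.

Put $p=\gamma m/\eta^2=C\log m$, where $C=4/(a\eta^2)$. Choose $c_1\in(0,C)$ with $c_1\log(eC/c_1)\le1/5$, and set $k=\lfloor c_1\log m\rfloor$ and $c=c_1/6$. For large $m$,

$$b^2\sum_{l=1}^k\frac{p^l}{l!}\le b^2\Big(\frac{ep}k\Big)^k\le b^2m^{1/5}\le m^{1/4}.$$

For any two possible values $w,w'$, the number $\rho=\eta^2\langle w,w'\rangle/m$ lies in $[-1,1]$. Hence

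$$|\langle\Delta_w,\Delta_{w'}\rangle|=b^2\Big|\sum_{l=1}^k\frac{(p\rho)^l}{l!}\Big|\le m^{1/4}|\rho|.\tag{A.9}$$

The likelihood ratio $dP'/dP$ is $R_w=\exp\{\langle\Delta_w,\Gamma\rangle-\|\Delta_w\|^2/2\}$, and $\mathbb E_\Gamma[R_wR_{w'}]=e^{\langle\Delta_w,\Delta_{w'}\rangle}$. We draw two consequences.

First, take $w'=w$ in (A.9). By Cauchy–Schwarz, every event $\mathcal E$ satisfies

$$P'(\mathcal E)\le e^{m^{1/4}/2}P(\mathcal E)^{1/2}.\tag{A.10}$$

Second, after $w$ is integrated out, the likelihood ratio has second moment at most $\mathbb E\,e^{m^{1/4}|\rho|}$, with $w'$ an independent copy of $w$. Now $\rho$ is an average of $m$ independent centred variables in $[-1,1]$, so $\mathbb Ee^{t|\rho|}\le2e^{t^2/(2m)}$. Thus $e^{m^{1/4}|\rho|}$ is bounded in $L^2$ and tends to one in probability. Its mean therefore tends to one.

It follows that the laws of $(\Gamma,\xi,\text{seed})$ under $P$ and $P'$ are $o(1)$ apart in total variation. In particular,

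$$\Pr\big(|W_q^{A_{\rm mid}}(X)|\ge\sqrt m\big)=\Pr\big(|W_q^{A_{\rm good}}(X)|\ge\sqrt m\big)+o(1).\tag{A.11}$$

**Step 5: the remainder is not observed.** Let $\mathcal E$ be the event that at least one of the following occur in a run:

- some queried calibration set has $|\langle v,w\rangle|>m^{3/4}$;
- the output has at least $\sqrt m$ elements, and more than a fraction $2\eta$ of them are non-null.

Under $P$, the run with $A_{\rm good}$ is independent of $w$. Hoeffding's inequality gives

$$P(\mathcal E)\le(2q+1)e^{-2\eta^2\sqrt m}.$$

Since $\log q=O(\log^2m)$, inequality (A.10) shows that $\mathcal E$ has probability $o(1)$ in the run with $A_{\rm mid}$.

If $|\langle v,w\rangle|\le m^{3/4}$ and $m$ is large, then $|\gamma\langle v,w\rangle|\le m^{-1/5}$. Consequently

$$|\mu_{\rm bad}(S)-\mu_{\rm mid}(S)|\le2b\,m^{-(k+1)/5}.$$

Run $W_q$ with $A_{\rm mid}$ and with $A_{\rm bad}$, using the same $w$, $G$, $\xi$ and seed. The runs agree until a query receives different answers. When the first run queries a new set $S$, the variable $\xi_S$ is independent of $w$, $G$, the seed and the earlier answers. The two answers then differ with conditional probability at most $|\mu_{\rm bad}(S)-\mu_{\rm mid}(S)|$.

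Since $k+1\ge c_1\log m$ and $c=c_1/6$, the runs differ with probability at most

$$o(1)+2bq\,m^{-(k+1)/5}=o(1).$$

**Step 6: conclusion.** Outside $\mathcal E$, an output of size at least $\sqrt m$ has FDP at least $1-2\eta$. Combining (A.7), Step 5 and (A.11), and averaging over $X$, we obtain

$$\Pr\big(|W_q^{A_{\rm good}}(X)|\ge\sqrt m\big)\le\frac\alpha{1-2\eta}+o(1).$$

By Step 2, the pair $(A_{\rm good},X)$ satisfies (i) and (ii) with probability at least $1-\eta-o(1)$. So there is a realisation $(A,x)$ satisfying (i) and (ii) for which, over the wrapper's seed,

$$\Pr\big(|W_q^A(x)|\ge\sqrt m\big)\le\frac\alpha{(1-2\eta)(1-\eta)}+o(1).$$

By (A.5) this is at most $\alpha+\delta$ for large $m$, which is (iii). ∎
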